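# The Optimal Polynomial-Time Rate for Exactly Sparse Multi Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Strongly convex formulations of Multi Kernel Learning (MKL) offer both exact zeros and a convergence rate that does not depend on the sparsity. However, the zeros belong to the exact minimizer, while the rate belongs to an approximate one. In this paper we ask how fast one can converge when the returned predictor must be as sparse as the minimizer. We consider the UFO-MKL objective with $F$ kernels, regularization $\lambda$, and a minimizer that uses at most $k$ kernels. For binary classification from $T$ samples we show that 1) exhaustive search returns $k$ kernels at the usual rate $O(\log F/(\lambda T))$; 2) a simple rounding step does so in polynomial time, with an additional error $O(\lambda^{-1}\sqrt{\log F/(kT)})$; 3) for the hinge loss, over a polynomial range of the parameters, no polynomial-time algorithm improves on this by more than a constant factor, unless NP = RP. With $M$ classes, the last two bounds both grow by $\sqrt{\log M}$. Hence sparsity can almost square the number of samples that an efficient algorithm needs, although the problem is strongly convex.

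## 1. Introduction

One of the main reasons to learn a combination of kernels is to discard most of them. A kernel with zero weight need not be evaluated at test time, and its features need not be extracted. The usual way to obtain zeros is a group $l_1$ regularizer, which is not strongly convex and leads to slow stochastic rates.

Orabona & Jie (2011) proposed to add a squared group $p$-norm, with $p$ close to 1. The resulting objective has a minimizer with exact zeros, and it is strongly convex whatever the weight of the $l_1$ term. Their algorithm, UFO-MKL, has an error bound of order $\log F\log T/(\lambda T)$, the same at every level of sparsity. This suggests that sparsity has become free. However, the bound does not say how many kernels are used by the predictor that attains it.

The sparsity of stochastic solvers has been studied in several ways. Dual averaging (Xiao, 2010) eventually identifies the zeros of the optimum, for smooth losses and under a nondegeneracy condition (Lee & Wright, 2012). Other methods avoid the loss of sparsity caused by averaging the iterates (W. Zhang et al., 2014; Lei et al., 2019). A dense predictor can also be sparsified by sampling (Shalev-Shwartz et al., 2010), but for a fixed number of kernels the error does not vanish as $T$ grows.

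On the negative side, sparse regression is hard to approximate (Foster et al., 2015; Lin et al., 2026), and efficient sparse estimators can be statistically suboptimal (Y. Zhang et al., 2014). In these results the target is the solution of a nonconvex problem. They leave open the case in which convex regularization has succeeded, and the unique minimizer of a strongly convex objective is already sparse.

In this paper we study that case. We give 1) a rounding step that never exceeds the budget of kernels, and needs no smoothness, incoherence or nondegeneracy; 2) a lower bound for all polynomial-time algorithms that matches it up to an absolute constant, logarithms included; 3) a proof that the slowdown is computational, since exhaustive search avoids it. The rounding step relies on a property of the UFO-MKL regularizer: because $p$ is close to 1, the objective grows almost linearly outside the optimal support. We call the resulting algorithm Rounded UFO-MKL.

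Section 2 fixes the notation, and Section 3 states the problem and solves it with unlimited computation. Section 4 presents the algorithm and its rate, and Section 5 proves the lower bound.

## 2. Preliminaries

We write $\bar w=[w^1,\dots,w^F]$ for a vector with one block per kernel, and $\|\bar w\|_{2,r}$ for the $r$-norm of the vector of its Euclidean block norms. We call $\bar w$ *$k$-sparse* if at most $k$ blocks are nonzero. Training sets are finite, so the blocks can be taken finite dimensional. Logarithms are natural, $F\ge3$, $q=2\log F$ and $p=q/(q-1)\in(1,2)$. Since $F^{1/q}=\sqrt e$, for $1\le k\le F$ we have

$$\|\bar w\|_{2,p}\le\|\bar w\|_{2,1}\le\sqrt e\,\|\bar w\|_{2,p},\qquad \|\bar z\|_{2,q}\le\sqrt e\,\|\bar z\|_{2,\infty},\qquad k^{p-1}\le e. \tag{1}$$

We use two facts from (Kakade et al., 2009). The function $\frac12\|\cdot\|_{2,p}^2$ is $1/q$-strongly convex w.r.t. $\|\cdot\|_{2,p}$. The Fenchel conjugate of a $\sigma$-strongly convex function is $1/\sigma$-smooth w.r.t. the dual norm, here $\|\cdot\|_{2,q}$.

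To treat binary and multiclass problems together, we represent an example with $M\ge2$ classes as $X=(\bar x_1,\dots,\bar x_{M-1})$, normalized so that $\|\bar x_y\|_{2,\infty}\le1$. In the binary case $\bar x_1$ is the feature vector multiplied by the label. In the multiclass case $\bar x_y$ is the joint feature vector of the correct class minus that of the $y$-th wrong class. The loss is

$$\ell(\bar w,X)=\psi(\bar w\cdot\bar x_1,\dots,\bar w\cdot\bar x_{M-1}),$$

where $\psi$ is convex and 1-Lipschitz in the maximum norm. Its subgradients $\bar z$ in $\bar w$ satisfy $\|\bar z\|_{2,\infty}\le1$. This covers the logistic loss and the hinge loss $\max_y|1-\bar w\cdot\bar x_y|_+$, where $|t|_+=\max(t,0)$.

## 3. Multi Kernel Learning and Sparse Outputs

The objective of Orabona & Jie (2011) is

$$f(\bar w)=\Omega(\bar w)+\frac1N\sum_{i=1}^N\ell(\bar w,X_i),\qquad \Omega(\bar w)=\frac\lambda2\|\bar w\|_{2,p}^2+\alpha\|\bar w\|_{2,1}, \tag{2}$$

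with $\lambda>0$ and $\alpha\ge0$. It is $\sigma$-strongly convex with $\sigma=\lambda/q$. Let $\bar w^*$ be its minimizer, and set

$$\Delta(\bar w)=f(\bar w)-f(\bar w^*),\qquad \epsilon_T=\frac{8e}{\sigma T}=\frac{16e\log F}{\lambda T}.$$

Our problem is the following. *An algorithm is told that $\bar w^*$ is $k$-sparse, and receives $T$ independent uniform samples from the training set. It must return a $k$-sparse predictor. How small can it make the expected value of $\Delta$?*

UFO-MKL itself does not solve this problem. Its iterate is $\nabla\Omega^*(\bar\theta)$, where $-\bar\theta$ is the average of the past subgradients. By Theorem 3 of Orabona & Jie (2011), block $j$ of $\nabla\Omega^*(\bar\theta)$ is

$$\frac{\theta^j}{\lambda\|\theta^j\|_2}\,\frac{v_j^{q-1}}{\|v\|_q^{q-2}},\qquad v_j=\big|\|\theta^j\|_2-\alpha\big|_+, \tag{3}$$

read as zero when $v_j=0$. Take the binary hinge loss, $\lambda=3$, $\alpha=1/2$, and the two examples $(1,1,\dots,1)$ and $(1,0,\dots,0)$. Every iterate has $(2,1)$ norm at most $e/3<1$, so the loss stays linear. The minimizer uses one kernel. Yet the iterate uses all $F$ whenever the first example has been drawn more often than the second, which has probability tending to $1/2$.

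With unlimited computation the requirement costs nothing in the binary case. This is essentially a consequence of the fast rates of Sridharan et al. (2008). We include a short proof, using the offset symmetrization of Liang et al. (2015) and the contraction argument of Maurer (2016).

**Theorem 1.** *Let $\hat f$ be the objective (2) on the $T$ samples, and let $\hat w$ minimize $\hat f$ among $k$-sparse vectors. If $\bar w^*$ is $k$-sparse, then $\mathbb E\Delta(\hat w)\le(M-1)\epsilon_T$.*

*Proof.* Let $\hat\Delta=\hat f-\hat f(\bar w^*)$. Since $\hat\Delta(\hat w)\le0$, we have $\frac12\Delta(\hat w)\le\sup(\Delta-\hat\Delta-\frac12\Delta)$. The regularizer cancels in $\Delta-\hat\Delta$, so symmetrization with independent random signs $\xi_t$ gives

$$\mathbb E\Delta(\hat w)\le4\,\mathbb E\sup_{\bar w}\Big[\frac1T\sum_t\xi_t\big(\ell(\bar w,X_t)-\ell(\bar w^*,X_t)\big)-\frac14\Delta(\bar w)\Big].$$

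For one example let $\bar Y=\sum_y\xi_y\bar x_y$, with new signs $\xi_y$. Then $\ell(\bar w)-\ell(\bar w')\le\max_y|(\bar w-\bar w')\cdot\bar x_y|\le\mathbb E|(\bar w-\bar w')\cdot\bar Y|$. Hence, for any function $\chi$,

$$\mathbb E\sup_{\bar w}[\xi\ell(\bar w)+\chi(\bar w)]=\tfrac12\sup_{\bar w,\bar w'}[\ell(\bar w)-\ell(\bar w')+\chi(\bar w)+\chi(\bar w')]\le\mathbb E\sup_{\bar w}[\bar w\cdot\bar Y+\chi(\bar w)],$$

where the absolute value is dropped by the symmetry between $\bar w$ and $\bar w'$. Applying this to each sample in turn, with $\Gamma=\frac14\Delta(\bar w^*+\cdot)$, we get

$$\mathbb E\Delta(\hat w)\le4\,\mathbb E\,\Gamma^*\Big(\frac1T\sum_{t,y}\xi_{t,y}\bar x_{t,y}\Big).$$

The function $\Gamma^*$ is $4/\sigma$-smooth and $\Gamma^*(0)=0$. By (1), each of the $T(M-1)$ centered terms raises its expectation by at most $2e/(\sigma T^2)$. □

The search in Theorem 1 ranges over $\binom Fk$ supports. There are two standard efficient alternatives, both starting from a dense approximate minimizer $\bar u$. Keeping its $k$ largest blocks gives, by strong convexity, an error $O(\log F/(\lambda\sqrt T))$, with no gain from a large $k$. Sampling $k$ blocks by Maurey's method (Pisier, 1981; Shalev-Shwartz et al., 2010) changes a binary loss by at most $\|\bar u\|_{2,1}/\sqrt k$ in expectation, with no gain from a large $T$. In the next section we obtain both gains at once.

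## 4. Rounded UFO-MKL

Algorithm 1 has two stages. The first is UFO-MKL with weight $t$ on step $t$, a known way to remove the factor $\log T$ (Lacoste-Julien et al., 2012; Bach, 2015). The second keeps the largest blocks and samples from the others, an idea also used in particle filtering (Fearnhead & Clifford, 2003). The fraction of the budget spent on sampling is the fraction of the norm that lies outside the $k$ largest blocks.

**Algorithm 1** Rounded UFO-MKL.

1. **Input:** $\alpha,\lambda,T,k$
2. **Initialize:** $\bar w_1=\bar\theta_1=0$, $A_t=t(t+1)/2$
3. **for** $t=1,\dots,T$: sample $X_t$, take $\bar z_t\in\partial\ell(\bar w_t,X_t)$, and set $\bar\theta_{t+1}=\bar\theta_t-t\bar z_t$, $\ \bar w_{t+1}=\nabla\Omega^*(\bar\theta_{t+1}/A_t)$
4. $\bar u=\sum_{t=1}^Tt\bar w_t/A_T$, $\ R=\|\bar u\|_{2,1}$
5. Let $\mu$ be the sum of all but the $k$ largest block norms of $\bar u$; if $\mu=0$ **return** $\bar u$
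6. $r=\lfloor k\mu/R\rfloor$; let $\tilde w$ keep only the $k-r$ largest blocks of $\bar u$
7. Let $J$ index the other blocks, and $\mu'=\sum_{j\in J}\|u^j\|_2$
8. **repeat** $r$ times: draw $j\in J$ with probability $\|u^j\|_2/\mu'$, and add $\frac{\mu'}{r}\frac{u^j}{\|u^j\|_2}$ to $\tilde w^j$
9. **return** $\tilde w$

All the vectors are combinations of the sampled examples, so by (3) the algorithm runs in polynomial time from kernel evaluations. The second stage uses no further samples. We state the analysis in exact arithmetic.

### 4.1. Convergence rate guarantee

We first recall the guarantee of weighted dual averaging, with a proof in our notation.

**Theorem 2.** *The vector $\bar u$ in line 4 satisfies $\mathbb E\Delta(\bar u)\le\epsilon_T$.*

*Proof.* Let $\Psi_t(\bar w)=\sum_{i\le t}i(\Omega(\bar w)+\bar z_i\cdot\bar w)$, so that $\bar w_t$ minimizes $\Psi_{t-1}$. The vector $\bar g_t=\bar\theta_t/A_{t-1}$, with $\bar g_1=0$, is a subgradient of $\Omega$ at $\bar w_t$. Hence $t(\bar g_t+\bar z_t)$ is a subgradient of $\Psi_t$ at $\bar w_t$, of dual norm at most $2t\sqrt e$. Since $\Psi_t$ is $\sigma A_t$-strongly convex,

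$$\min\Psi_t\ge\Psi_t(\bar w_t)-\frac{4et^2}{2\sigma A_t}\ge\min\Psi_{t-1}+t\big(\Omega(\bar w_t)+\bar z_t\cdot\bar w_t\big)-\frac{4e}\sigma.$$

Summing, using $\min\Psi_T\le\Psi_T(\bar w^*)$ and taking expectations gives $\sum_tt\,\mathbb E\Delta(\bar w_t)\le4eT/\sigma$. The result follows by convexity. □

The next lemma is where the choice of $p$ matters. Strong convexity controls only the square of the tail $\mu$. The lemma controls almost the product $R\mu$, which is the quantity that governs the variance of the rounding.

**Lemma 1.** *Suppose that $\bar w^*$ is $k$-sparse. For any $\bar u$, with $R$ and $\mu$ as in Algorithm 1,*

$$R^{2-p}\mu^p\le2e\,\Delta(\bar u)/\lambda.$$

*Proof.* Let $\varphi=\frac\lambda2\|\cdot\|_{2,p}^2$, which is differentiable. By optimality, $-\nabla\varphi(\bar w^*)$ is a subgradient of the convex function $f-\varphi$ at $\bar w^*$. Therefore

$$\Delta(\bar u)\ge\varphi(\bar u)-\big[\varphi(\bar w^*)+\nabla\varphi(\bar w^*)\cdot(\bar u-\bar w^*)\big].$$

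The gradient vanishes outside the support $S$ of $\bar w^*$. So in the bracket we can replace $\bar u$ by its restriction $\bar u_S$, and by convexity the bracket is at most $\varphi(\bar u_S)$. This is at most $\varphi(\bar u')$, where $\bar u'$ keeps the $k$ largest blocks of $\bar u$. Finally,

$$\|\bar u\|_{2,p}^2-\|\bar u'\|_{2,p}^2\ge\|\bar u\|_{2,p}^{2-p}\big(\|\bar u\|_{2,p}^p-\|\bar u'\|_{2,p}^p\big)=\|\bar u\|_{2,p}^{2-p}\|\bar u-\bar u'\|_{2,p}^p,$$

which is at least $R^{2-p}\mu^p/e$ by (1). □

**Theorem 3.** *The output $\tilde w$ of Algorithm 1 is always $k$-sparse. If $\bar w^*$ is $k$-sparse, then for every $\alpha\ge0$*

$$\mathbb E\Delta(\tilde w)\le12\,\epsilon_T+22\sqrt{\frac{\epsilon_T\log M}{\lambda k}}=O\left(\frac{\log F}{\lambda T}+\frac1\lambda\sqrt{\frac{\log F\,\log M}{kT}}\right).$$

*Proof.* The sparsity is clear. Condition on $\bar u$, assume $\mu>0$, and let $B=2e\Delta(\bar u)/\lambda$. The $r$ smallest of the $k$ largest block norms sum to at most $rR/k\le\mu$, so $\mu'\le2\mu$.

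We first bound the regularizer. By construction $\|\tilde w\|_{2,1}\le R$ and $\|\tilde w\|_{2,p}^p\le\|\bar u\|_{2,p}^p+(2\mu)^p$. The derivative of $t\mapsto t^{2/p}$ on $[0,R^p]$ is at most $\frac2pR^{2-p}$. Using $2^p\le2p$ and Lemma 1,

$$\Omega(\tilde w)-\Omega(\bar u)\le\frac\lambda pR^{2-p}(2\mu)^p\le2\lambda B=4e\Delta(\bar u).$$

We now bound the loss on any example. If $r=0$, it changes by at most $\mu$. In this case $\mu/R<1/k$, so Lemma 1 and (1) give $\mu^2\le B(\mu/R)^{2-p}\le eB/k$.

If $r\ge1$, then $R/\mu\le k$ and $r\ge k\mu/(2R)$, so

$$\frac{\mu'^2}{r}\le\frac{8R\mu}{k}\le\frac{8B(R/\mu)^{p-1}}{k}\le\frac{8eB}k.$$

Each $(\tilde w-\bar u)\cdot\bar x_y$ is a sum of $r$ independent variables in $[-\mu'/r,\mu'/r]$, minus its mean. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables,

$$\mathbb E\max_y|(\tilde w-\bar u)\cdot\bar x_y|\le\sqrt{\frac{2\mu'^2\log(2M-2)}r}\le\sqrt{\frac{32eB\log M}k}.$$

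In both cases the loss grows in expectation by at most $8e\sqrt{\Delta(\bar u)\log M/(\lambda k)}$. Theorem 2 and Jensen's inequality complete the proof. □

In the binary case the dense rate is therefore retained when $k\ge T/\log F$. For smaller $k$ the second term dominates.

## 5. A Matching Lower Bound

In this section we show that the second term in Theorem 3 cannot be improved in polynomial time. We write $a\ll b$ for $a/b\to0$ as $F\to\infty$, and $\rho=\sqrt{\log F/T}$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Fix $C\ge1$ and $\kappa>0$. Let $k,T,M,\lambda,\alpha$ be rational-valued functions of $F$, computable in time polynomial in $F$, such that*

$$F^\kappa\le k\le\min\Big(F^{1/4},\frac T{\log F}\Big),\qquad T,M\le F^{1/\kappa}, \tag{4}$$

$$\rho\sqrt{\frac{\log F}k}\ll\lambda\ll\rho,\qquad \rho\le\alpha\le\frac\lambda\rho. \tag{5}$$

*Consider (2) with the hinge loss. Suppose that a randomized algorithm runs in time polynomial in $F$ and, whenever $F$ is large and $\bar w^*$ is $(k/C)$-sparse, returns from $T$ samples a $k$-sparse $\hat w$ with*

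$$\mathbb E\Delta(\hat w)\le\frac c\lambda\sqrt{\frac{\log F\,\log M}{kT}}.$$

*Then NP = RP. This holds even if each kernel is linear in a single coordinate and $N$ is polynomial in $F$.*

For example, take $M=2$, $T=F$ and, up to rounding, $k=F^{1/4}$, $\lambda=F^{-1/2}$, $\alpha=F^{-1/4}$. Ignoring logarithms, a dense predictor with error $F^{-1/2}$ can be found efficiently, and a $k$-sparse one by exhaustive search. The best error of an efficient $k$-sparse algorithm is $F^{-1/8}$.

The condition on $\lambda$ only fixes the scale of the margin. Replacing the margin 1 by $\varrho$ and substituting $\bar w=\varrho\bar w'$ turns (2) into $\varrho$ times the hinge objective with parameter $\lambda\varrho$. The bound of Theorem 4 is invariant under this change. So, under (4), Theorem 3 is optimal for every $\lambda$ in the worst case over $\alpha$ and the losses of Section 2.

The proof uses two kinds of examples. *Constraint examples* force any accurate sparse predictor to solve a hard problem. By themselves they would allow a dense minimizer, because the regularizer prefers to spread the weight. *Noise examples* carry a small bias toward one sparse solution. The bias is large enough to make that solution the exact minimizer, but too small to be detected in $T$ samples. A reduction can therefore simulate the samples without knowing the solution.

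Encoding Label Cover in linear equations goes back to Arora et al. (1997), and was used for sparse regression by Foster et al. (2015). Like the reduction of Blanc et al. (2025), ours exploits the limit on the number of samples.

### 5.1. The training set

A Label Cover instance is a bipartite graph on $U\cup V$, with a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $uv$. A labeling $(a_v)$ satisfies $uv$ if $\pi_{uv}(a_u)=a_v$. The *value* is the largest fraction of edges that one labeling satisfies.

**Theorem 5.** *(Arora et al., 1998; Raz, 1998; Feige, 1998) For every $\delta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish instances of value 1 from instances of value at most $\delta$, even when all vertices on the same side have the same degree.*

Take $\delta=1/(2048C^2)$ and an instance with sides $U_0,V_0$. Choose $F$ polynomial in its size, and large enough that $k\ge2C|U_0||V_0|$. Replace each left vertex by $t|V_0|$ copies and each right vertex by $t|U_0|$ copies, joining all copies of adjacent vertices. The value is unchanged, as one sees by picking a random copy of each vertex.

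The new graph is regular, with $|U|=|V|=s/2$, and we choose $t$ so that $k/(2C)\le s\le k/C$. We split its edges into perfect matchings, which is possible in polynomial time by König's theorem.

Let $\tau$ be a power of two in $[\rho/5,\rho/2]$, and let $m=\tau/(8\lambda)$. By (4) and (5),

$$m\to\infty,\qquad m^2\log F/k\to0,\qquad m\tau\to0. \tag{6}$$

Throughout, $F$ is sufficiently large. Each block is a single coordinate. We give each coordinate a *type* $(v,a)\in(U\cup V)\times\Sigma$, so that each type has at least $D=\lfloor F/(s|\Sigma|)\rfloor$ coordinates.

**Constraint examples.** Draw one of the matchings, $P$, uniformly. Then generate each of the $M-1$ vectors independently as follows. Draw uniform signs $h_v$ for $v\in U\cup V$, with average $\hat h$, and uniform signs $g_{v,b}$ for $v\in V$, $b\in\Sigma$. For each $uv\in P$, set the coordinates of types $(u,a)$ and $(v,b)$ respectively to

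$$\frac1m+\frac{h_u-\hat h+g_{v,\pi_{uv}(a)}}6\qquad\text{and}\qquad\frac1m+\frac{h_v-\hat h-g_{v,b}}6.$$

These values lie in $[-1,1]$.

Given $\bar w$, let $w_{v,a}$ be the sum of its coordinates of type $(v,a)$. Let $W_v=\sum_aw_{v,a}$, $W=\sum_vW_v$ and $d=1-W/m$. Then $1-\bar w\cdot\bar x_y=d-Z_y/6$, where, with the signs used for $\bar x_y$,

$$Z_y=\sum_{v\in U\cup V}h_v\Big(W_v-\frac Ws\Big)+\sum_{uv\in P}\sum_{b\in\Sigma}g_{v,b}\Big(\sum_{a:\,\pi_{uv}(a)=b}w_{u,a}-w_{v,b}\Big). \tag{7}$$

We define $H(\bar w)=|d|+\frac16\max_y|Z_y|$.

**Noise examples.** Suppose that the instance has value 1, and fix a satisfying labeling $(a_v)$. For each vertex $v$, choose independently a uniform coordinate of type $(v,a_v)$. Let $S$ be the set of these $s$ coordinates. In a noise example all $M-1$ vectors equal $\frac12(\zeta-\frac1m\mathbf 1)$. Here $\zeta\in\{-1,1\}^F$ has independent coordinates, with mean $\tau$ on $S$ and mean zero elsewhere.

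**Groups.** Let $Q=FT^2$, and draw $Q$ independent examples of each kind, using the same $S$. We expand each into a group of $2s$ examples.

- A constraint example gives $s$ copies of itself and $s$ copies of its twin, in which all the signs $h,g$ are negated.
- A noise example gives all the examples obtained by cyclically shifting the coordinates of $\zeta$ in $S$, and either keeping or negating all the coordinates of $\zeta$ outside $S$.

The training set consists of these $N=4sQ$ examples. Given $S$, each member of a group has the same distribution as the example that generated it.

### 5.2. The minimizer is sparse

Let $\hat\zeta_i$ be the average over $S$ of the vector $\zeta$ of the $i$-th noise group, and let $\hat\tau=\frac1Q\sum_i\hat\zeta_i$. Let $\mathcal E$ be the event that $\tau/2\le\hat\tau\le2\tau$ and that $\hat\zeta_i<3/m$ for every $i$. Write $H_i$ for the function $H$ of the $i$-th constraint group.

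**Lemma 2.** *We have $\Pr(\mathcal E)=1-o(1)$. On $\mathcal E$, the minimizer is $\bar w^*=\frac ms\mathbf 1_S$, and every $\bar w$ satisfies*

$$\Delta(\bar w)\ge\frac1{16Q}\sum_{i=1}^QH_i(\bar w).$$

*Proof.* By (6), $\tau\le1/m$. The inequalities of Hoeffding and Chebyshev bound the probability that $\mathcal E$ fails by $Qe^{-2s/m^2}+4/(\tau^2sQ)$. This is $o(1)$, because $Q$ is polynomial in $F$ and $\log F\ll s/m^2$.

Assume $\mathcal E$, and let $\bar w^\circ=\frac ms\mathbf 1_S$. On a noise example its margin is $\frac12(m\hat\zeta_i-1)<1$, so the loss is locally linear. By the symmetry of the groups, the average loss on the noise examples has gradient $\frac1{2m}\mathbf 1-\frac{\hat\tau}2\mathbf 1_S$.

At $\bar w^\circ$ we have $d=0$, and all the coefficients in (7) vanish because the labeling is satisfying. So every margin of a constraint example equals 1, and $-\omega\bar x_1$ is a subgradient of its loss for any $\omega\in[0,1]$. Let $L$ be the average loss on the constraint examples. Averaging over twins shows that $-\frac\omega m\mathbf 1\in\partial L(\bar w^\circ)$.

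The average loss on the whole training set therefore has the subgradient

$$-\beta\mathbf 1-\frac{\hat\tau}4\mathbf 1_S,\qquad\text{where}\quad\omega=\frac12+2m\beta.$$

The subgradients of $\Omega$ at $\bar w^\circ$ are the vectors equal to $\alpha+\lambda ms^{-2/q}$ on $S$, with arbitrary values in $[-\alpha,\alpha]$ elsewhere. Choose

$$\beta=\alpha+\lambda ms^{-2/q}-\hat\tau/4.$$

Since $\lambda m=\tau/8\le\hat\tau/4\le\tau/2\le\alpha$, we have $0\le\beta\le\alpha$. Also $2m\beta\le\tau\alpha/(4\lambda)\le1/4$ by (5), so $\omega\in[\frac12,\frac34]$ is admissible. Hence $0\in\partial f(\bar w^\circ)$, and $\bar w^*=\bar w^\circ$.

For the inequality, bound $\Omega$ and the noise losses from below by their linearizations at $\bar w^*$, with the subgradients just chosen. Since $L(\bar w^*)=0$, this gives

$$\Delta(\bar w)\ge\tfrac12\Big(L(\bar w)+\frac\omega m\mathbf 1\cdot(\bar w-\bar w^*)\Big)=\tfrac12\big(L(\bar w)-\omega d\big).$$

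Consider one constraint group, and let $z=\frac16\max_y|Z_y|$. Using the maximizing $y$ for both twins, the average loss of the group is at least

$$\tfrac12\big(|d+z|_++|d-z|_+\big)=\tfrac12\big(d+\max(|d|,z)\big).$$

Subtracting $\omega d$ leaves at least $\frac14\max(|d|,z)\ge\frac18H(\bar w)$. Averaging over the groups proves the claim. □

### 5.3. Accurate sparse predictors give labelings

For a vertex $v$, let $\Lambda_v$ be the set of labels $a$ such that $\bar w$ has a nonzero coordinate of type $(v,a)$. We say that $\bar w$ *covers* the edge $uv$ if $\pi_{uv}(\Lambda_u)$ intersects $\Lambda_v$.

**Lemma 3.** *There is an absolute constant $c_1>0$ such that the following holds for every fixed $k$-sparse $\bar w$, with $\eta=c_1m\sqrt{\log M/k}$.*

1. *If $\bar w$ covers more than half of the edges, the instance has value greater than $\delta$.*
2. *Otherwise $\mathbb EH(\bar w)\ge\eta$ for a random constraint example.*

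*Proof.* The sizes of the sets $\Lambda_v$ sum to at most $k\le2Cs$. So at most $s/8$ vertices have $|\Lambda_v|>16C$, and by regularity they touch at most a quarter of the edges. In the first case, at least a quarter of the edges are therefore covered and have both sets of size at most $16C$. Labeling each vertex at random from its set satisfies an expected fraction at least $1/(1024C^2)>\delta$.

In the second case, condition on $P$, and let $\gamma$ be the vector of the coefficients of the signs in (7). Each coordinate of $\bar w$ enters the coefficient of exactly one $g_{v,b}$, so $\gamma$ has at most $s+k\le2k$ nonzero entries.

If $uv\in P$ is not covered, the coefficient of $g_{v,b}$ is $-w_{v,b}$ for every $b\in\Lambda_v$. Together with the coefficient of $h_v$, these contribute at least $|W_v|+|W_v-W/s|\ge|W|/s$ to $\|\gamma\|_1$. On average at least $s/4$ edges of $P$ are not covered, so $\mathbb E\|\gamma\|_1\ge|W|/4$.

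For independent signs $\xi_{y,i}$, the function $\gamma\mapsto\mathbb E\max_y|\sum_i\xi_{y,i}\gamma_i|$ on $\mathbb R^{2k}$ is convex, and invariant under permutations and sign changes. It is therefore at least its value at the constant vector with entries $\|\gamma\|_1/(2k)$.

By the standard lower bound on the binomial tail, there is an absolute $c_0>0$ such that, for $0<t\le k$, a sum of $2k$ signs exceeds $c_0\sqrt{kt}$ with probability at least $c_0e^{-t}$. Take $t=\log M$, which is at most $k$ by (4). At least one of $M-1$ independent sums exceeds this level with probability at least $1-e^{-c_0/2}$. Hence, for an absolute $c_1>0$,

$$\mathbb EH(\bar w)\ge|d|+c_1|W|\sqrt{\log M/k}\ge|d|+\eta(1-|d|).$$

By (4) and (6) we have $\eta\le1$, so the right side is at least $\eta$. □

### 5.4. The reduction

A *simulated sample* consists of $T$ independent examples. Each is, with equal probability, a constraint example or a noise example with $\zeta$ uniform on $\{-1,1\}^F$. It can be generated in polynomial time from the instance alone, without any labeling.

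**Lemma 4.** *If the instance has value 1, the total variation distance between a simulated sample and $T$ uniform samples from the random training set is $o(1)$.*

*Proof.* Two samples fall in the same group with probability at most $T^2/Q=1/F$. Up to this error, given $S$, the samples are independent examples of uniformly random kinds. The constraint examples do not depend on $S$. So it suffices to compare $n\le T$ biased vectors $\zeta_1,\dots,\zeta_n$ with uniform ones.

We use the usual second moment method. The likelihood ratio is $\mathbb E_S\prod_{t\le n}\prod_{j\in S}(1+\tau\zeta_{t,j})$. If $S'$ is an independent copy of $S$, then $|S\cap S'|$ is a sum of $s$ independent Bernoulli variables, each of mean at most $1/D$. So the second moment of the ratio under the uniform distribution is

$$\mathbb E(1+\tau^2)^{n|S\cap S'|}\le\Big(1+\frac{e^{T\tau^2}}D\Big)^s\le\exp\Big(\frac{sF^{1/4}}D\Big).$$

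Since $s\le F^{1/4}$ and $D\ge F^{3/4}/(2|\Sigma|)$, this is $1+o(1)$. The result follows by the Cauchy–Schwarz inequality. □

*Proof of Theorem 4.* Given a Label Cover instance, run the algorithm on a simulated sample, stopping it at its polynomial time bound. Accept if the output is $k$-sparse and covers more than half of the edges. By Lemma 3, an instance of value at most $\delta$ is never accepted.

Suppose that the value is 1, and consider first a run on true samples from the random training set. On $\mathcal E$ the minimizer has $s\le k/C$ nonzero coordinates, so the guarantee of the algorithm applies. Since $m\ge\rho/(40\lambda)$, the choice $c=c_1/12800$ gives

$$\mathbb E[\Delta(\hat w)\mathbf 1_{\mathcal E}]\le\eta/320.$$

Now condition on $S$, the noise groups, the sampled indices, the sampled groups and the coins of the algorithm. This determines $\mathcal E$ and $\hat w$. At least $Q-T\ge Q/2$ constraint groups were not sampled, and they keep their original distribution. Since every $H_i$ is nonnegative, Lemmas 2 and 3 give

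$$\mathbb E[\Delta(\hat w)\mathbf 1_{\mathcal E}]\ge\frac\eta{32}\Pr(\mathcal E\text{ holds and }\hat w\text{ covers at most half of the edges}).$$

This probability is therefore at most $1/10$. Thus the test accepts with probability at least $9/10-o(1)$ on true samples, and by Lemma 4 also on the simulated sample. We have a polynomial-time algorithm with one-sided error for the problem of Theorem 5, so NP = RP. □

## 6. Conclusions and Discussion

We have determined the polynomial-time rate for returning a predictor as sparse as the minimizer of the UFO-MKL objective. In the binary case, an error $\epsilon$ can be reached with $O(\log F/(\lambda\epsilon))$ samples if the output may be dense or the search may be exhaustive. An efficient algorithm with $k$ kernels needs an additional number of order $\log F/(k\lambda^2\epsilon^2)$, in the range of Theorem 4 and unless NP = RP. Rounded UFO-MKL attains this bound.

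The hard instances are convex programs of polynomial size, and averaging all their examples reveals the optimal support. The difficulty arises only when few samples, polynomial time and a sparse output are required together. This is consistent with the bound of Orabona & Jie (2011), which does not constrain the output, and with results on eventual support identification.

Our lower bound is a worst-case statement about the hinge loss, and its multiclass version uses general joint feature maps. We have not determined the optimal rate for the logistic loss, or for multiclass models with one hyperplane per class. Theorem 3 applies to both.
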